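# Operator-valued Kernels and Reproducing Kernel Krein Spaces: A Proof by Repeated Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator-valued kernel has a reproducing kernel Krein space (RKKS) exactly when it is a difference of two non-negative kernels. The standard proofs rest on Zorn's lemma or on the spectral theorem. We give a short proof that uses neither. The obstruction to building the Krein space from a given difference is a squared distance, and this squared distance is a quadratic form dominated by both terms of the difference. We subtract it from both and repeat. The subtracted amounts are summable, so the obstruction vanishes in the limit. The proof covers arbitrary input sets and arbitrary real or complex Hilbert output spaces.

## 1 Introduction

We study the question of which operator-valued kernels reproduce a Krein space of functions $F:\mathcal X\to\mathcal Y$. The question arises in functional regression with indefinite kernels, where this space is the hypothesis class. The main theorem of Saha and Balamurugan (2020, Theorem 2.4) answers it: the kernel must have the form $\breve K=K_1-K_2$ with $K_1,K_2$ non-negative, and every such difference qualifies. The result goes back to Schwartz (1964).

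The difficult direction is the construction of the space. The reproducing kernel Hilbert spaces (RKHS) of $K_1$ and $K_2$ may overlap, and then they cannot serve as its positive and negative parts. Following Alpay (1991), Saha and Balamurugan remove the overlap by a maximality argument, which takes two lemmas, a corollary and Zorn's lemma. The shortest earlier proof known to us is that of Constantinescu and Gheondea (1997). It reduces the problem to a single self-adjoint operator and obtains the positive and negative parts from the spectral theorem.

**Contributions:** We replace both devices by one lemma, whose proof uses only orthogonal projection and the convergence of decreasing sequences of non-negative numbers. The construction needs no maximal element, Gram operator, operator square root or spectral subspace. It does not even assume the existence theorem for RKHS. The same argument gives the disjoint decomposition of Saha and Balamurugan (2020, Corollary 2.3.1), with a sharp rate of convergence. The contribution is the proof; the theorem is known, and the iteration has classical antecedents that are credited in Section 4.

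**Paper organization:** Section 2 contains the definitions, the statements and the iteration. Section 3 records the consequence for learning. Earlier proofs are compared in Section 4, and Section 5 concludes. Appendix A lists the textbook facts used. The complete proof of the theorem is Appendix B. Two refinements, on which the theorem does not depend, are proved in Appendix C.

## 2 Generalized Operator-valued Kernels and their Krein Spaces

**Assumption 2.1.** $\mathcal X$ is a non-empty set and $\mathcal Y$ is a real or complex Hilbert space.

This includes the spaces of square integrable functions considered by Saha and Balamurugan (2020). Inner products are linear in the first argument, and $\mathcal L(\mathcal Y)$ denotes the bounded operators on $\mathcal Y$.

**Definition 2.1. Non-negative and Generalized Kernels.** A kernel is a map $K:\mathcal X\times\mathcal X\to\mathcal L(\mathcal Y)$. It is *non-negative* if $K(w,z)=K(z,w)^*$ for all $w,z$ and
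$$\sum_{i,j}\langle K(w_i,w_j)g_i,g_j\rangle_{\mathcal Y}\ge0$$
for all finite families $w_i\in\mathcal X$, $g_i\in\mathcal Y$. It is *generalized* if it is a difference of two non-negative kernels.

**Definition 2.2. Function-valued RKKS.** A *Krein space* is an orthogonal sum $\mathcal K=\mathcal K_+\oplus\mathcal K_-$ of Hilbert spaces, equipped with
$$[F,G]=\langle JF,G\rangle,\qquad J=P_+-P_-,$$
where $P_\pm$ is the orthogonal projection onto $\mathcal K_\pm$. It is an *RKKS with kernel $\breve K$* if it is a space of functions $\mathcal X\to\mathcal Y$ and, for all $w\in\mathcal X$, $g\in\mathcal Y$ and $F\in\mathcal K$,
$$\breve K(w,\cdot)g\in\mathcal K,\qquad [F,\breve K(w,\cdot)g]=\langle F(w),g\rangle_{\mathcal Y}.\tag{1}$$

The main step concerns forms rather than kernels.

**Definition 2.3. Forms and the Diagonal.** A *form* on a vector space $V$ is a Hermitian sesquilinear map $p(u,v)$, which in the real case means symmetric bilinear. We write $p(v)=p(v,v)$, and $p\le q$ means $p(v)\le q(v)$ for every $v$. For $p\ge0$, let $H_p$ be the Hilbert space completion of $V/\{v:p(v)=0\}$. The image of $v$ in $H_p$ is again written $v$. The *diagonal* of $H_p\oplus H_q$ is the subspace $\{(v,v):v\in V\}$.

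On its diagonal, the Krein space $H_p\oplus H_q$ carries the form $p-q$. To turn it into a space of functions, we need the diagonal to be dense. The following lemma arranges this.

**Lemma 2.2.** Let $p_0,q_0\ge0$ be forms on $V$. There are forms $0\le p\le p_0$ and $0\le q\le q_0$ such that $p-q=p_0-q_0$ and the diagonal is dense in $H_p\oplus H_q$.

The forms $p,q$ are the limits of the iteration
$$r_n(v)=\inf_{u\in V}\{p_n(v-u)+q_n(u)\},\qquad p_{n+1}=p_n-r_n,\qquad q_{n+1}=q_n-r_n.\tag{2}$$
Here $r_n(v)$ is the squared distance from $(v,0)$ to the diagonal, so each step subtracts the very quantity that has to vanish. The lemma leads directly to the main result.

**Theorem 2.3.** An $\mathcal L(\mathcal Y)$-valued kernel $\breve K$ on $\mathcal X^2$ has an associated RKKS if and only if $\breve K=K_1-K_2$ for some non-negative $\mathcal L(\mathcal Y)$-valued kernels $K_1,K_2$.

Lemma 2.2 and Theorem 2.3 are proved in Appendix B. The construction also identifies the two parts of the space.

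**Corollary 2.3.1.** In any RKKS with kernel $\breve K$, the parts $\mathcal K_\pm$ are RKHS with $\mathcal K_+\cap\mathcal K_-=\{0\}$, and their kernels satisfy $\breve K=K_+-K_-$. If $\breve K=K_1-K_2$, where $K_1,K_2$ are non-negative with RKHS $\mathcal H_1,\mathcal H_2$, then the RKKS can be chosen with contractive inclusions $\mathcal K_+\subset\mathcal H_1$ and $\mathcal K_-\subset\mathcal H_2$.

Saha and Balamurugan (2020) work with Mercer kernels, whose RKHS consist of continuous functions. By the corollary, Theorem 2.3 also holds within this class: a kernel has an RKKS of continuous functions exactly when it is a difference of two Mercer kernels.

**Proposition 2.4.** The iteration (2) satisfies
$$0\le p_n-p=q_n-q\le 2^{-n-1}(p_0+q_0),$$
and the upper bound is attained when $p_0=q_0$.

The corollary and the proposition are proved in Appendix C.

**An example of the iteration:** On $V=\mathbb R$, non-negative forms are numbers $a,b\ge0$. For $a+b>0$, a step of (2) subtracts $ab/(a+b)$ from both. Thus
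$$(2,1)\mapsto(\tfrac43,\tfrac13)\mapsto(\tfrac{16}{15},\tfrac1{15})\mapsto\cdots\longrightarrow(1,0).$$
At every finite stage the diagonal is a line in a plane. In the limit it is the whole space.

## 3 Consequence for the Learning Problem

Once the space exists, the representer theorem follows by the first-variation argument of Saha and Balamurugan (2020, Theorem 3.1), which we recall for completeness. Given data $(x_i,y_i)_{i=1}^m$ and $\lambda>0$, let
$$\Theta(F)=\sum_i\|y_i-F(x_i)\|_{\mathcal Y}^2+\lambda[F,F].$$
By (1), the derivative of $\Theta$ at $F$ in the direction $G$ is
$$2\operatorname{Re}\Big[G,\ \lambda F-\sum_i\breve K(x_i,\cdot)\big(y_i-F(x_i)\big)\Big].$$
Since $J$ is invertible, $F$ is stationary exactly when $F=\sum_i\breve K(x_i,\cdot)u_i$ with $u_i=(y_i-F(x_i))/\lambda$.

## 4 Related Work

The correspondence between differences of non-negative kernels and Krein spaces is due to Schwartz (1964). Alpay (1991) treats matrix-valued kernels, and Saha and Balamurugan (2020) adapt his argument to operator values. That argument makes the intersection of two RKHS into an RKHS and shows that chains of common minorants of $K_1,K_2$ have upper bounds. It then subtracts a maximal minorant and proves by contradiction that the remaining spaces are disjoint.

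A second proof is due to Constantinescu and Gheondea (1997); see also their 2002 paper, Section 2, and the survey of Gheondea (2013). It completes the finitely supported functions in a majorant of $\breve K$ and represents $\breve K$ there by a self-adjoint Gram operator $A$. It then takes a factorization $A=\Pi^*J\Pi$ in which $\Pi$ has dense range. The existence of this factorization is itself Theorem 2.3 for a one-point set $\mathcal X$. It is obtained from the spectral subspaces of $A$ and the operator $|A|^{1/2}$, as in the recent account of Dritschel et al. (2026, Theorem 3.1). That proof is short because the spectral theorem separates the positive part from the negative part. Lemma 2.2 carries out the separation in full, in three short paragraphs. The remaining steps in Appendix B, namely reading vectors as functions and using the closed graph theorem for the converse, are standard and follow Constantinescu and Gheondea.

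| Proof | Steps that produce the two parts | Tool quoted for the separation |
|---|---|---|
| Maximality | Intersection RKHS, bounds for chains, maximal minorant, contradiction | Zorn's lemma |
| Spectral | Auxiliary completion, Gram operator, spectral subspaces, square root | Spectral theorem |
| This paper | Iteration (2) | Orthogonal projection |

Table 1: Ingredients of the existence proofs

The form $r_n$ in (2) is the *parallel sum* $p_n:q_n$, introduced for matrices by Anderson and Duffin (1969) and for forms by Hassi et al. (2009). For its description by a projection, see Tarcsay (2015). Arlinskii (2015) iterates $p\mapsto p-p:q$ with $q$ fixed, and Titkos (2016) uses that iteration to prove the Lebesgue decomposition of forms. The telescoping step in our proof is the one used by Titkos. The one-sided iteration changes $p-q$, whereas subtracting from both forms preserves it.

Iteration (2) is also related to Aronszajn's construction of self-polar norms by averaging (Aronszajn, 1961; Bognár, 1974, Chapter IV; Hansen, 1980). Put $k=p_0-q_0$ and $s_n=p_n+q_n$, and let
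$$s_n'(v)=\sup_w\{2\operatorname{Re}k(v,w)-s_n(w)\}$$
be the squared polar seminorm. Substituting $u=(v+w)/2$ in (2) gives $r_n=(s_n-s_n')/4$, and hence $s_{n+1}=(s_n+s_n')/2$. The sums $s_n$ therefore form the classical sequence. The simplification comes from running the iteration on the pair $(p_n,q_n)$ and reading its decrement as the distance to the diagonal. Polar norms and their limits are then unnecessary, and the completed space comes already split into its two parts. We know of no earlier proof of Theorem 2.3 in this form.

## 5 Conclusion

The RKKS of $K_1-K_2$ can be built by repeatedly subtracting the parallel sum from both terms. A telescoping sum shows that no overlap survives. This proves the existence theorem without separability or continuity assumptions, and without maximality arguments or spectral theory.

## A Primer on Forms and Hilbert Spaces

Besides completions and adjoints of bounded operators, Appendix B uses three textbook facts.

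1. **Polarization.** A form $p(u,v)$ is a fixed linear combination of the values $p(u+cv)$, where $c=\pm1$, or $c=\pm1,\pm i$ in the complex case. Hence forms $p_n$ converge pointwise to a form whenever $p_n(v)$ converges for each $v$.
2. **Projection.** The distance from a vector $e$ to a linear subspace $D$ of a Hilbert space is $\|Qe\|$, where $Q$ is the orthogonal projection onto $D^\perp$.
3. **Closed graph theorem.** An everywhere defined linear map between Hilbert spaces is bounded if its graph is closed. This is needed only for the "only if" direction.

## B Proofs of the Lemma and Theorem in Section 2

*Proof of Lemma 2.2.* Given forms $p_n,q_n\ge0$, let $Q_n$ be the orthogonal projection of $H_{p_n}\oplus H_{q_n}$ onto the orthogonal complement of the diagonal. Then
$$r_n(v)=\inf_{u\in V}\{p_n(v-u)+q_n(u)\}=\|Q_n(v,0)\|^2,$$
so $r_n$ is a non-negative form. The choices $u=0$ and $u=v$ give $r_n\le p_n$ and $r_n\le q_n$. Hence $p_{n+1}=p_n-r_n$ and $q_{n+1}=q_n-r_n$ are again non-negative forms, with the same difference.

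Both sequences decrease, so they converge to forms $0\le p\le p_0$ and $0\le q\le q_0$ with $p-q=p_0-q_0$. Since $p\le p_n$ and $q\le q_n$, every $v\in V$ satisfies
$$\inf_{u\in V}\{p(v-u)+q(u)\}\ \le\ r_n(v)\ =\ p_n(v)-p_{n+1}(v)\ \longrightarrow\ 0.$$

Thus the closure of the diagonal in $H_p\oplus H_q$ contains every $(v,0)$. It then contains every $(0,v)=(v,v)-(v,0)$, so it is the whole space. $\square$

*Proof of Theorem 2.3.* **If.** Let $V$ be the space of finitely supported functions $\mathcal X\to\mathcal Y$. Write $\delta_wg$ for the function equal to $g$ at $w$ and $0$ elsewhere. Apply Lemma 2.2 to the non-negative forms
$$p_0(u,v)=\sum_{w,z}\langle K_1(w,z)u(w),v(z)\rangle_{\mathcal Y},\qquad q_0(u,v)=\sum_{w,z}\langle K_2(w,z)u(w),v(z)\rangle_{\mathcal Y}.$$
Let $\mathcal K=H_p\oplus H_q$, with $J(a,b)=(a,-b)$, and define $T_w:\mathcal Y\to\mathcal K$ by $T_wg=(\delta_wg,\delta_wg)$. Since $p+q\le p_0+q_0$ and $p-q=p_0-q_0$,
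$$\|T_wg\|^2\le\langle (K_1+K_2)(w,w)g,g\rangle_{\mathcal Y},\qquad \langle JT_wg,T_zh\rangle=\langle\breve K(w,z)g,h\rangle_{\mathcal Y}.$$
So $T_w$ is bounded and $\breve K(w,z)=T_z^*JT_w$.

Assign to $e\in\mathcal K$ the function $F_e(z)=T_z^*Je$. If $F_e=0$, then $Je$ is orthogonal to all the vectors $T_zh$. These span the diagonal, which is dense, so $e=0$. The linear map $e\mapsto F_e$ therefore identifies $\mathcal K$ with a Krein space of functions. It sends $T_wg$ to $\breve K(w,\cdot)g$, and
$$[F_e,\breve K(w,\cdot)g]=\langle Je,T_wg\rangle=\langle F_e(w),g\rangle_{\mathcal Y}.$$
This proves (1).

**Only if.** Let $\mathcal K$ be an RKKS with kernel $\breve K$, and put $T_wg=\breve K(w,\cdot)g$. If $g_n\to g$ and $T_wg_n\to G$, then (1) gives $[F,G]=[F,T_wg]$ for all $F$, so $G=T_wg$. Hence $T_w$ has closed graph and is bounded. By (1) again, $\langle\breve K(w,z)g,h\rangle_{\mathcal Y}=[T_wg,T_zh]$. This says that
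$$\breve K=K_+-K_-,\qquad K_\pm(w,z)=T_z^*P_\pm T_w\in\mathcal L(\mathcal Y).\tag{3}$$
Both kernels are non-negative, because $K_\pm(w,z)=K_\pm(z,w)^*$ and
$$\sum_{i,j}\langle K_\pm(w_i,w_j)g_i,g_j\rangle_{\mathcal Y}=\Big\|P_\pm\sum_iT_{w_i}g_i\Big\|^2\ge0.\qquad\square$$

## C Proofs of the Corollary and Proposition in Section 2

*Proof of Corollary 2.3.1.* For $F\in\mathcal K_\pm$, property (1) reads
$$\langle F(z),h\rangle_{\mathcal Y}=\langle F,\pm P_\pm T_zh\rangle.$$
Taking $F=\pm P_\pm T_wg$ shows that this function equals $K_\pm(w,\cdot)g$, with $K_\pm$ as in (3). Thus $\mathcal K_\pm$ is an RKHS with kernel $K_\pm$. The two spaces meet in $\{0\}$ because they are orthogonal in $\mathcal K$.

Now take the space constructed in Appendix B, and let $F\in\mathcal K_+$. For any finite sum $v=\sum_i\delta_{w_i}g_i$, the Cauchy–Schwarz inequality and $p\le p_0$ give
$$\Big|\sum_i\langle F(w_i),g_i\rangle_{\mathcal Y}\Big|\le\|F\|\,p(v)^{1/2}\le\|F\|\,\Big\|\sum_iK_1(w_i,\cdot)g_i\Big\|_{\mathcal H_1}.$$
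By the Riesz representation theorem, there is $G\in\mathcal H_1$ with $\|G\|_{\mathcal H_1}\le\|F\|$ and $\langle G,K_1(w,\cdot)g\rangle_{\mathcal H_1}=\langle F(w),g\rangle_{\mathcal Y}$ for all $w,g$. The reproducing property of $K_1$ gives $G=F$. The inclusion $\mathcal K_-\subset\mathcal H_2$ follows in the same way from $q\le q_0$. $\square$

*Proof of Proposition 2.4.* The parallelogram law gives $r_n(v-u)+r_n(u)\ge\frac12r_n(v)$. Since $p_n=p_{n+1}+r_n$ and $q_n=q_{n+1}+r_n$, it follows that
$$p_n(v-u)+q_n(u)\ge r_{n+1}(v)+\tfrac12r_n(v).$$
Taking the infimum over $u$ yields $r_{n+1}\le\frac12r_n$. The choice $u=v/2$ in (2) gives $r_0\le\frac14(p_0+q_0)$. Therefore
$$p_n-p=q_n-q=\sum_{m\ge n}r_m\le2^{-n-1}(p_0+q_0).$$
If $p_0=q_0$, then $r_n=\frac12p_n$ for every $n$. Hence $p_n=2^{-n}p_0$ and $p=0$, and equality holds. $\square$
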